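\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\fieldF}{\mathbb{F}}
\DeclareMathOperator{\diag}{diag}
\newcommand{\mat}[1]{\boldsymbol{#1}}
\newcommand{\mA}{\mat{A}}\newcommand{\mC}{\mat{C}}\newcommand{\mE}{\mat{E}}
\newcommand{\mF}{\mat{F}}\newcommand{\mG}{\mat{G}}\newcommand{\mH}{\mat{H}}
\newcommand{\mI}{\mat{I}}\newcommand{\mJ}{\mat{J}}\newcommand{\mL}{\mat{L}}
\newcommand{\mM}{\mat{M}}\newcommand{\mP}{\mat{P}}\newcommand{\mQ}{\mat{Q}}
\newcommand{\mR}{\mat{R}}\newcommand{\mS}{\mat{S}}\newcommand{\mU}{\mat{U}}
\newcommand{\mV}{\mat{V}}\newcommand{\mW}{\mat{W}}\newcommand{\mY}{\mat{Y}}
\newcommand{\vphi}{\mat{\phi}}\newcommand{\vpsi}{\mat{\psi}}
\newcommand{\Lam}{\mat{\Lambda}}\newcommand{\Del}{\mat{\Delta}}
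\newcommand{\The}{\mat{\Theta}}

\title{A Two-Variable Proof of the Equivalences\\
for the Lagrange Basis Linearization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A square matrix polynomial $\mP(z)$ of degree at most $\ell$, given by its
values at $\ell+1$ distinct nodes, has an arrowhead companion pencil $\mL(z)$.
Corless, Rafiee Sevyeri and Saunders proved that $\mL(z)$ is strictly
equivalent to the monomial basis pencil of $\mP(z)$ taken with grade $\ell+2$,
and hence is a strong linearization for that grade. When the values at the
nodes are nonsingular, they also used a Hermite form to construct unimodular
cofactors with $\mE(z)\mL(z)\mF(z)=\diag(\mP(z),\mI)$. We give a short proof of
both equivalences from one identity, found by applying $\mL(z)$ to a vector of
basis polynomials in a second variable $x$. Comparing coefficients in $x$ gives
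the strict equivalence. Taking divided differences in $x$ gives the cofactors
in closed form. The proof works over any field and requires neither regularity
of $\mP(z)$ nor nonsingularity of its values. The same argument applies to
Hermite interpolational bases and, for $\ell\ge2$, to three-term recurrence
bases and to the Bernstein basis in characteristic zero.
\end{abstract}

\noindent{\small\textbf{\textit{Keywords---}} linearization, matrix
polynomials, Lagrange basis, strict equivalence, divided differences}

\smallskip
\noindent{\small\textbf{\textit{2010 Mathematics Subject Classification---}}
65F15, 15A22, 65D05}

\section{Introduction}

Let $\fieldF$ be a field, let $\tau_0,\dots,\tau_\ell\in\fieldF$ be distinct,
and let $w_0,\dots,w_\ell$ be the Lagrange basis polynomials for these nodes.
An $n\times n$ matrix polynomial of \emph{grade} $\ell$, that is, of degree at
most $\ell$, can be written
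\[
 \mP(z)=\sum_{k=0}^{\ell}\mP_k\,w_k(z),\qquad \mP_k=\mP(\tau_k).
\]
Its eigenvalues can be computed from an arrowhead pencil $\mL(z)$ built
directly from the $\mP_k$; see \cite{Corless,ACL}. Corless, Rafiee Sevyeri and
Saunders \cite{CRS} prove three theorems about this pencil, by three separate
arguments. Their Theorem~5.1 is a Hermite factorization, which yields
unimodular cofactors if the $\mP_k$ are nonsingular. Their Theorem~5.2 uses
local Smith forms to show that cofactors always exist. Their Theorem~5.3, the
strongest, is a strict equivalence with the monomial basis pencil of grade
$\ell+2$.

Here we derive the last two theorems, with explicit cofactors for all $\mP_k$,
from the single identity \eqref{eq:key}. The first, which needs $\ell\ge1$ and
nonsingular $\mP_1,\dots,\mP_\ell$, is then a corollary. The only outside fact
about interpolation that the proof uses is Lagrange's formula.

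The closest earlier proofs are of two kinds. The first kind multiplies out the
change-of-basis matrices, as in \cite[\S5.3]{CRS} and in the shorter sketch of
Chan, Corless and Rafiee Sevyeri \cite[Theorem~4.3]{CCR}. Our constant matrices
$\mU$ and $\mW$ are theirs, and the relation \eqref{eq:rec} also appears at the
end of the proof in \cite{CRS}. The second kind uses dual minimal bases
\cite{LVV,RVV,DLPV}. It starts from the case $x=z$ of identities such as
\eqref{eq:key}, and adds rank conditions and a unimodular completion. In
particular, completing a pencil by a row that represents a constant polynomial
is a step in the proof of \cite[Theorem~15]{RVV}. See \cite{DMQV} for a third
method, which applies when a pencil contains a suitable unimodular submatrix.

The idea of reading block matrices as polynomials in two variables is taken
from Nakatsukasa, Noferini and Townsend \cite{NNT}, who use it to identify the
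pencils of the double ansatz space with B\'ezout matrices. Our contribution is
to apply it to the arrowhead pencil. With $x$ independent of $z$, one identity
determines the whole pencil and supplies both equivalences. We have not found
this argument, or the resulting divided-difference formula for the cofactors,
in the literature.

\section{Definitions and Notation}

A square matrix polynomial is \emph{unimodular} if its inverse is also a matrix
polynomial, or equivalently if its determinant is a nonzero constant. A pencil
$\mL(z)$ is a \emph{linearization} of $\mP(z)$ if
$\mE(z)\mL(z)\mF(z)=\diag(\mP(z),\mI)$ for some unimodular \emph{cofactors}
$\mE$ and $\mF$. It is a \emph{strong} linearization for grade $N$ if, in
addition, $z\mL(1/z)$ is a linearization of $z^N\mP(1/z)$. Two pencils $\mL$
and $\mC$ are \emph{strictly equivalent} if $\mU\mL\mW=\mC$ with $\mU$ and
$\mW$ constant and nonsingular.

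All arrays are made of $n\times n$ blocks, and a scalar entry $c$ stands for
$c\mI_n$. We write
\[
 \Lam_m(x)=[x^m,\dots,x,1]^T,\qquad f[z,x]=\frac{f(z)-f(x)}{z-x}.
\]
The divided difference $f[z,x]$ is a polynomial whenever $f$ is.

For $\mP(z)=\sum_{j=0}^N\mA_jz^j$ with $N\ge2$, the \emph{monomial basis
pencil of grade $N$} is
\[
 \mC(z)=\begin{bmatrix}
 z\mA_N+\mA_{N-1}&\mA_{N-2}&\cdots&\mA_0\\
 -1&z&&\\
 &\ddots&\ddots&\\
 &&-1&z
 \end{bmatrix}.
\]
Reading off its rows, we have
\begin{equation}\label{eq:mono}
 \mC(z)\Lam_{N-1}(x)=
 \begin{bmatrix}\mP(x)+(z-x)\mA_Nx^{N-1}\\ (z-x)\Lam_{N-2}(x)\end{bmatrix}.
\end{equation}

\section{Lagrange Interpolational Bases}

Let $w(x)=\prod_{k=0}^\ell(x-\tau_k)=x^{\ell+1}+q_\ell x^\ell+\dots+q_0$ and
$\beta_k=\prod_{j\ne k}(\tau_k-\tau_j)^{-1}$. The Lagrange basis polynomials
are defined by
\begin{equation}\label{eq:rec}
 (x-\tau_k)\,w_k(x)=\beta_k\,w(x),
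\end{equation}
and the arrowhead pencil is\footnote{These are the signs used in the proofs of
Theorems~5.2 and~5.3 of \cite{CRS}. The pencil displayed in Theorem~5.1 there
is $\mJ\mL\mJ$, where $\mJ=\diag(-1,1,\dots,1)$. For that pencil, replace
$\mU,\mW,\mE,\mF,\mM,\mH$ below by $\mU\mJ$, $\mJ\mW$, $\mE\mJ$, $\mJ\mF$,
$\mJ\mM\mJ$, $\mJ\mH\mJ$. We order the columns of $\mV$ as in the proof of
Theorem~5.3 of \cite{CRS}.}
\[
 \mL(z)=\begin{bmatrix}
 0&\mP_\ell&\cdots&\mP_0\\
 -\beta_\ell&z-\tau_\ell&&\\
 \vdots&&\ddots&\\
 -\beta_0&&&z-\tau_0
 \end{bmatrix}.
\]
Put
\[
 \vphi(x)=[w_\ell(x),\dots,w_0(x)]^T,\qquad
 \vpsi(x)=[w(x),w_\ell(x),\dots,w_0(x)]^T.
\]

The scalar case with nodes $\tau_0=0$ and $\tau_1=1$ already shows the pattern:
\[
 \mL(z)\vpsi(x)=
 \begin{bmatrix}0&p_1&p_0\\-1&z-1&0\\1&0&z\end{bmatrix}
 \begin{bmatrix}x^2-x\\x\\1-x\end{bmatrix}
 =\begin{bmatrix}p_1x+p_0(1-x)\\(z-x)\,x\\(z-x)(1-x)\end{bmatrix}.
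\]
The right side has the same shape as \eqref{eq:mono} with $\mA_N=0$.

\subsection{Strict Equivalence and Explicit Cofactors}

\begin{theorem}\label{thm:main}
Let $\fieldF$ be any field, let $\ell\ge0$, let $\tau_0,\dots,\tau_\ell$ be
distinct elements of $\fieldF$, and let
$\mP_0,\dots,\mP_\ell\in\fieldF^{n\times n}$ be arbitrary. Let $\mC(z)$ be the
monomial basis pencil of $\mP(z)$ of grade $\ell+2$, so that
$\mA_{\ell+2}=\mA_{\ell+1}=0$.
\begin{enumerate}
\item[(a)] Let $\mV$ be the Vandermonde matrix with rows
$[\tau_\ell^{\,j},\dots,\tau_0^{\,j}]$ for $j=\ell,\dots,0$, and let
$\mat{q}=[q_\ell,\dots,q_0]$. Then $\mU\mL(z)\mW=\mC(z)$, with the nonsingular
matrices
\[
 \mU=\begin{bmatrix}1&0\\0&\mV\end{bmatrix},\qquad
 \mW=\begin{bmatrix}1&\mat{q}\\0&\mV^{-1}\end{bmatrix}.
\]
\item[(b)] Let $\Del(z)=\bigl[\mP[z,\tau_\ell],\dots,\mP[z,\tau_0]\bigr]$. Then
$\mE(z)\mL(z)\mF(z)=\diag(\mP(z),\mI)$, with the unimodular matrices
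\[
 \mE(z)=\begin{bmatrix}1&\Del(z)\\0&\mI\end{bmatrix},\qquad
 \mF(z)=\bigl[\vpsi(z),\,-\vpsi[z,\tau_\ell],\,\dots,\,-\vpsi[z,\tau_0]\bigr].
\]
The inverse of $\mF(z)$ is the arrowhead pencil of the constant
polynomial~$\mI_n$.
\item[(c)] $\mL(z)$ is a strong linearization of $\mP(z)$ for grade $\ell+2$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:rec}, $-\beta_kw(x)+(z-\tau_k)w_k(x)=(z-x)w_k(x)$. Therefore
\begin{equation}\label{eq:key}
 \mL(z)\vpsi(x)=\begin{bmatrix}\mP(x)\\(z-x)\vphi(x)\end{bmatrix}.
\end{equation}

(a) Interpolating the monomials gives $\Lam_\ell=\mV\vphi$. Hence $\mV$ is
nonsingular and $\vpsi=\mW\Lam_{\ell+1}$. By \eqref{eq:key} and
\eqref{eq:mono},
\[
 \mU\mL(z)\mW\Lam_{\ell+1}(x)
 =\begin{bmatrix}\mP(x)\\(z-x)\Lam_\ell(x)\end{bmatrix}
 =\mC(z)\Lam_{\ell+1}(x).
\]
Now compare coefficients of the powers of $x$.

(b) Put $x=z$ in \eqref{eq:key}. Then subtract the case $x=\tau_k$ and divide
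by $z-\tau_k$. The results are
\[
 \mL(z)\vpsi(z)=\begin{bmatrix}\mP(z)\\0\end{bmatrix},\qquad
 \mL(z)\vpsi[z,\tau_k]=\begin{bmatrix}\mP[z,\tau_k]\\-\vphi(\tau_k)\end{bmatrix}.
\]
Since $[\vphi(\tau_\ell),\dots,\vphi(\tau_0)]=\mI$, these say that
\begin{equation}\label{eq:tri}
 \mL(z)\mF(z)=\begin{bmatrix}\mP(z)&-\Del(z)\\0&\mI\end{bmatrix},
\end{equation}
and the unimodular matrix $\mE$ clears the corner. The matrix $\mF$ does not
depend on $\mP$, and for $\mP=\mI_n$ the right side of \eqref{eq:tri} is the
identity. So $\mF$ has the stated polynomial inverse.

(c) By (a), $z\mL(1/z)$ is strictly equivalent to $z\mC(1/z)$. It remains to
recall the classical reduction of $z\mC(1/z)$, which works for any grade
$N\ge2$. Going from right to left, add $z$ times each block column to its left
neighbour. The lower block rows become $[0,\mI]$, and the top left block
becomes $\mA_N+z\mA_{N-1}+\dots+z^N\mA_0=z^N\mP(1/z)$. Row operations then
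clear the rest of the top block row.
\end{proof}

Parts (a) and (c) are Theorem~5.3 of \cite{CRS} and its consequence stated
there. Part (b) is Theorem~5.2 of \cite{CRS}, with the cofactors made explicit.

\subsection{Hermite form of the linearization}

We next recover Theorem~5.1 of \cite{CRS}, where the matrix $\mM$ below is
written $\mU^{-1}$. The formulas contain $\mP_k^{-1}$, so this statement does
need nonsingular values. It also needs $\ell\ge1$, which is tacit in
\cite{CRS}: for $\ell=0$ the top block row of $\mM$ is zero.

\begin{corollary}\label{cor:hermite}
In the setting of Theorem~\ref{thm:main}, suppose that $\ell\ge1$ and that
$\mP_1,\dots,\mP_\ell$ are nonsingular. For $1\le k\le\ell$ put
\[
 \mG=-\frac{z-\tau_0}{\beta_0}\mI_n,\qquad
 \mU_k=-\frac{\beta_k}{\beta_0}(\tau_k-\tau_0)\mP_k^{-1},\qquad
 \mH_k=\frac{\beta_k\mG-\mU_k\mP(z)}{z-\tau_k}.
\]
Let $\mM$ be $\mL$ with its last block column replaced by the blocks
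$0,\mU_\ell,\dots,\mU_1,0$. Let $\mH$ be the identity with its last block
column replaced by the blocks $\mG,\mH_\ell,\dots,\mH_1,\mP(z)$. Then each
$\mH_k$ is a matrix polynomial of grade $\ell-1$, $\mL=\mM\mH$, and $\mM$ is
unimodular.
\end{corollary}

\begin{proof}
The quotient
\[
 \mQ(x)=\frac{(x-\tau_0)\mP(z)-(z-\tau_0)\mP(x)}{z-x}
\]
is a polynomial of grade $\ell-1$ in each of $x$ and $z$, because its numerator
has grade $\ell$ in each and vanishes at $x=z$. We have $\mQ(\tau_0)=-\mP_0$,
and $\beta_0\mP_k\mH_k=\beta_k\mQ(\tau_k)$ for $k\ge1$. This proves the claim
about $\mH_k$.

The coefficient of $x^\ell$ in $\mQ(x)=\sum_{k=0}^\ell\mQ(\tau_k)w_k(x)$ gives
$\sum_{k=0}^\ell\beta_k\mQ(\tau_k)=0$, that is,
$\sum_{k=1}^\ell\mP_k\mH_k=\mP_0$. This is the top right block of
$\mM\mH=\mL$. The rest of the last block column holds by the definitions of
$\mH_k$ and $\mG$, and the other block columns hold by construction.

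Finally, $\det\mL=\det\mM\det\mP$, and $\det\mP\ne0$ because $\mP(\tau_1)$ is
nonsingular. By Theorem~\ref{thm:main}(b), $\det\mL$ is a nonzero constant
multiple of $\det\mP$. Hence $\det\mM$ is a nonzero constant.
\end{proof}

\section{Other Bases}

The previous section is complete as it stands. We now show that its argument
covers the other pencils of \cite{CRS} as well. The one new feature is that the
top block row may depend on $z$.

\begin{theorem}\label{thm:general}
Let $N\ge2$. Let the columns $\vpsi(x)$ and $\vphi(x)$ list bases for the
scalar polynomials of grades $N-1$ and $N-2$, respectively. Suppose that a
pencil $\mL(z)$ of size $Nn\times Nn$ satisfies
\begin{equation}\label{eq:gen}
 \mL(z)\vpsi(x)=\begin{bmatrix}\mR(z,x)\\(z-x)\vphi(x)\end{bmatrix},
\end{equation}
and put $\mP(z)=\mR(z,z)$. Then $\mL$ is strictly equivalent to the monomial
basis pencil $\mC$ of $\mP$ of grade $N$, and is a strong linearization for
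that grade. If $\The(z)$ is defined by $\vpsi[z,x]=\The(z)\vphi(x)$, and
$\Del(z)$ is the top block row of $\mL(z)\The(z)$, then unimodular cofactors
are
\[
 \mE(z)=\begin{bmatrix}1&\Del(z)\\0&\mI\end{bmatrix},\qquad
 \mF(z)=[\vpsi(z),\,-\The(z)].
\]
\end{theorem}

\begin{proof}
Write $\Lam_{N-2}=\mV\vphi$ and $\vpsi=\mW\Lam_{N-1}$, with $\mV$ and $\mW$
constant and nonsingular. Subtract the top block of \eqref{eq:mono} from
$\mR(z,x)$. The difference has grade $1$ in $z$ and grade $N-1$ in $x$, and it
vanishes at $x=z$. So it equals $(z-x)\mS\vphi(x)$ for a constant block row
$\mS$. With $\mU=\left[\begin{smallmatrix}1&-\mS\\0&\mV\end{smallmatrix}\right]$
we obtain $\mU\mL(z)\mW\Lam_{N-1}(x)=\mC(z)\Lam_{N-1}(x)$, and hence
$\mU\mL\mW=\mC$.

Subtracting \eqref{eq:gen} from its case $x=z$ and dividing by $z-x$ gives
\[
 \mL(z)\The(z)\vphi(x)=
 \begin{bmatrix}\bigl(\mR(z,z)-\mR(z,x)\bigr)/(z-x)\\-\vphi(x)\end{bmatrix}.
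\]
Thus the lower block rows of $\mL\The$ form $-\mI$, and \eqref{eq:tri} holds.
Now replace the top block row of $\mL$ by the coefficients of the polynomial
$1$ in the basis $\vpsi$. The new pencil has $\mR=\mI_n$ and $\Del=0$, so by
\eqref{eq:tri} it is the inverse of $\mF$. The reversal is treated as in
Theorem~\ref{thm:main}(c).
\end{proof}

For each basis below, it is enough to check \eqref{eq:gen} and identify
$\mR(z,z)$. No coefficient has to be nonsingular.

\subsection{Three-term Recurrence Bases}

Let $\phi_{-1}=0$, let $\phi_0$ be a nonzero constant, and let
$x\phi_k=a_k\phi_{k+1}+b_k\phi_k+c_k\phi_{k-1}$ with $a_k\ne0$. Let
$\mP=\sum_{k=0}^\ell\mY_k\phi_k$ with $\ell\ge2$. The pencil of
\cite[\S3.2]{CRS} has top block row
\[
 \Bigl[\tfrac{z-b_{\ell-1}}{a_{\ell-1}}\mY_\ell+\mY_{\ell-1},\ \
 \mY_{\ell-2}-\tfrac{c_{\ell-1}}{a_{\ell-1}}\mY_\ell,\ \
 \mY_{\ell-3},\ \dots,\ \mY_0\Bigr].
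\]
Take $N=\ell$, $\vpsi=[\phi_{\ell-1},\dots,\phi_0]^T$ and
$\vphi=[\phi_{\ell-2},\dots,\phi_0]^T$. The lower rows, for $k=\ell-2,\dots,0$,
send $\vpsi(x)$ to
\[
 -a_k\phi_{k+1}(x)+(z-b_k)\phi_k(x)-c_k\phi_{k-1}(x)=(z-x)\phi_k(x).
\]
The recurrence for $k=\ell-1$ gives $\mR(z,z)=\mP(z)$.

\subsection{Bernstein Basis}

Let $\fieldF$ have characteristic zero, and let
$\mP(z)=\sum_{k=0}^\ell\mY_k\binom{\ell}{k}z^k(1-z)^{\ell-k}$ with $\ell\ge2$.
The pencil of \cite[\S4]{CRS} has top block row
\[
 \bigl[\tfrac{z}{\ell}\mY_\ell+(1-z)\mY_{\ell-1},\ \
 (1-z)\mY_{\ell-2},\ \dots,\ (1-z)\mY_0\bigr].
\]
Its $i$th lower row, $1\le i<\ell$, has the entries $z-1$ and
$\frac{i+1}{\ell-i}z$ in columns $i$ and $i+1$. Take $N=\ell$ and
\[
 \psi_i(x)=\binom{\ell}{i}x^{\ell-i}(1-x)^{i-1}\quad(1\le i\le\ell),\qquad
 \phi_i(x)=\frac{\psi_i(x)}{x}\quad(1\le i<\ell).
\]
These are rescaled Bernstein bases of grades $\ell-1$ and $\ell-2$. The $i$th
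lower row sends $\vpsi(x)$ to
\[
 \bigl((z-1)x+z(1-x)\bigr)\phi_i(x)=(z-x)\phi_i(x),
\]
and $\mR(z,z)=\mP(z)$ term by term. This pencil was already known to be a
strong linearization \cite{MP}. The cofactors here avoid the assumption, made
in \cite[\S4.1]{CRS}, that $\mP(1)$ is nonsingular.

\subsection{Hermite Interpolational Bases}

This case is proposed as future work in \cite{CRS}. We use the pencil of
\cite[\S3.5]{CCR}; see \cite{VMM} for smaller Hermite pencils. Let the distinct
nodes $\tau_i$ have multiplicities $s_i\ge1$ with sum $\ell+1$, and put
$w(x)=\prod_i(x-\tau_i)^{s_i}$. Define $\beta_{ij}$ and $h_{ik}$, for
$0\le j,k<s_i$, by
\[
 \frac1{w(x)}=\sum_i\sum_{j=0}^{s_i-1}\frac{\beta_{ij}}{(x-\tau_i)^{j+1}},
 \qquad
 h_{ik}(x)=w(x)\sum_{j=k}^{s_i-1}\frac{\beta_{ij}}{(x-\tau_i)^{j+1-k}},
\]
and set $h_{i,s_i}=0$. For any $\mP$ of grade $\ell$, let $\mP_{ik}$ be the
coefficient of $(x-\tau_i)^k$ in its expansion about $\tau_i$. The partial
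fraction expansion of $\mP/w$ gives $\mP=\sum_{i,k}\mP_{ik}h_{ik}$. In
particular, the $\ell+1$ polynomials $h_{ik}$ form a basis $\vphi$ for grade
$\ell$.

Take $N=\ell+2$, and let $\vpsi$ be $\vphi$ preceded by $w$. The top block row
of the pencil has $0$ in the column of $w$ and $\mP_{ik}$ in the column of
$h_{ik}$, so $\mR(z,x)=\mP(x)$. The lower row indexed by $(i,k)$ sends
$\vpsi(x)$ to
\[
 -\beta_{ik}w(x)+(z-\tau_i)h_{ik}(x)-h_{i,k+1}(x)=(z-x)h_{ik}(x),
\]
because $(x-\tau_i)h_{ik}=\beta_{ik}w+h_{i,k+1}$. Theorem~\ref{thm:general}
therefore applies, over any field.

\section{Concluding Remarks}

Identity \eqref{eq:key} says that $\mL(z)$ is the Sylvester matrix of $\mP(x)$
and $z-x$, regarded as polynomials in $x$ and written in the bases $\vphi$ and
$\vpsi$. The monomial basis pencil of grade $\ell+2$ is the same Sylvester
matrix written in powers of $x$. This explains the strict equivalence, and the
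cofactors come from division by $z-x$ with remainder.

Several steps of the earlier proofs are no longer needed. We do not treat the
two coefficients of the pencil separately, and we do not work out how
$\mV^{-1}$ interacts with the diagonal matrix of nodes. We use no Smith forms,
localizations or minimal bases. Unimodularity of $\mF$ needs no separate
calculation, since it is the case $\mP=\mI_n$ of \eqref{eq:tri}.

We have not revisited the Bernstein Hermite form or the modified Bernstein
reversal of \cite[\S4]{CRS}, and we make no claim about numerical stability.

\begin{thebibliography}{99}

\bibitem{ACL}
A.~Amiraslani, R.~M. Corless and P.~Lancaster.
Linearization of matrix polynomials expressed in polynomial bases.
\emph{IMA J. Numer. Anal.} 29 (2009), 141--157.

\bibitem{CCR}
E.~Y.~S. Chan, R.~M. Corless and L.~Rafiee Sevyeri.
Generalized standard triples for algebraic linearizations of matrix
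polynomials. arXiv:1805.04488. Numbering refers to the preprint and may vary
between versions.

\bibitem{Corless}
R.~M. Corless.
Generalized companion matrices in the Lagrange basis.
In \emph{Proceedings of EACA 2004}, 317--322.

\bibitem{CRS}
R.~M. Corless, L.~Rafiee Sevyeri and B.~D. Saunders.
Equivalences for linearizations of matrix polynomials.
arXiv:2102.09726, 2021.

\bibitem{DLPV}
F.~M. Dopico, P.~W. Lawrence, J.~P\'erez and P.~Van Dooren.
Block Kronecker linearizations of matrix polynomials and their backward errors.
\emph{Numer. Math.} 140 (2018), 373--426.

\bibitem{DMQV}
F.~M. Dopico, S.~Marcaida, M.~C. Quintana and P.~Van Dooren.
Linearizations of matrix polynomials viewed as Rosenbrock's system matrices.
arXiv:2211.09056, 2022.

\bibitem{LVV}
P.~W. Lawrence, M.~Van Barel and P.~Van Dooren.
Backward error analysis of polynomial eigenvalue problems solved by
linearization.
\emph{SIAM J. Matrix Anal. Appl.} 37 (2016), 123--144.

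\bibitem{MP}
D.~S. Mackey and V.~Perovi\'c.
Linearizations of matrix polynomials in Bernstein bases.
\emph{Linear Algebra Appl.} 501 (2016), 162--197.

\bibitem{NNT}
Y.~Nakatsukasa, V.~Noferini and A.~Townsend.
Vector spaces of linearizations for matrix polynomials: a bivariate polynomial
approach.
\emph{SIAM J. Matrix Anal. Appl.} 38 (2017), 1--29. arXiv:1610.01859.

\bibitem{RVV}
L.~Robol, R.~Vandebril and P.~Van Dooren.
A framework for structured linearizations of matrix polynomials in various
bases.
\emph{SIAM J. Matrix Anal. Appl.} 38 (2017), 188--216.
Numbering refers to arXiv:1603.05773.

\bibitem{VMM}
R.~Van Beeumen, W.~Michiels and K.~Meerbergen.
Linearization of Lagrange and Hermite interpolating matrix polynomials.
\emph{IMA J. Numer. Anal.} 35 (2015), 909--930.

\end{thebibliography}

\end{document}
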